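# The algebraic degree and Galois group of the row–column proximal operator in CUR-like factorization

Claude

*Autonomous unpublished manuscript*

**Abstract** Inexact proximal gradient methods are often tested on the regularizer that adds the weighted Euclidean norms of all rows and columns of an $n\times m$ matrix. We ask how large a polynomial equation must be solved to evaluate its proximal operator exactly. Fix arbitrary positive weights, and consider inputs whose proximal point has no zero row or column. For $n,m\ge2$ and almost every such input, we show that the proximal point has algebraic degree
$$d=2^{n+m}\sum_{k\ge1}(k!)^2S(n,k)S(m,k),$$
where $S$ denotes the Stirling numbers of the second kind. For $n,m\ge3$ we prove that its Galois group is the full symmetric group $\mathfrak S_d$. For these sizes and inputs, one equation of degree $d$ suffices for exact evaluation. No finite combination of radicals, equations of lower degree, singular value decompositions of order below $d$, and exact row–column proximal steps of smaller size suffices.

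**Keywords** proximal operator · inexact proximal gradient algorithms · CUR-like factorization · algebraic degree · Galois group

**Mathematics Subject Classification (2020)** 90C25 · 90C23 · 12F10

## 1 Introduction

We study the proximal step for composite problems
$$\min\ f(X)+g(X)\quad\text{subject to}\quad X\in\mathbb R^{n\times m},\tag{P}$$
where $f$ is differentiable and
$$g(X)=\sum_{i=1}^n\lambda_i\|X^{(i)}\|_2+\sum_{j=1}^m\kappa_j\|X_{(j)}\|_2 .\tag{1}$$
Here $X^{(i)}$ and $X_{(j)}$ are the rows and columns of $X$. Unless stated otherwise, the following assumption is in force.

**Assumption 1** *We have $n,m\ge2$, and all weights $\lambda_i,\kappa_j$ are positive.*

Each proximal gradient iteration requires an evaluation of
$$\operatorname{prox}_g(Z)=\operatorname*{argmin}_X\Big\{\tfrac12\|X-Z\|_F^2+g(X)\Big\}.\tag{2}$$
A stepsize $t$ and a ridge term only rescale the weights and the output, since $\operatorname{prox}_{t(g+\frac\mu2\|\cdot\|_F^2)}=(1+t\mu)^{-1}\operatorname{prox}_{tg}$.

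Mairal et al. [14] used row–column penalties for CUR-like factorization. They chose $\ell_\infty$ norms, for which the proximal step can be computed exactly. For Euclidean norms, a closed formula is available when any two groups are nested or disjoint [13], which is not the case for rows and columns. Schmidt, Le Roux and Bach [19] noted that no exact algorithm was known for (2) and used it to test inexact methods. It plays the same role in Bello-Cruz et al. [4] and in Hoai, Hao and Yao [12], who approximate it by the Dykstra-like algorithm [3].

The paper [12] lists overlapping group norms together with the nuclear norm as regularizers that call for inexact steps. However, the nuclear norm needs only one singular value decomposition, that is, one polynomial equation of degree $\min\{n,m\}$. Problem (2) reduces to just $n+m$ scalar unknowns, so one might hope for a similar equation. This leads to our question.

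> What is the smallest degree of polynomial equations from whose roots $\operatorname{prox}_g(Z)$ can be obtained exactly?

Galois theory has been used to exclude formulas by radicals for the Fermat–Weber problem [1] and for the distance between two circles [16]. Bannister et al. [2] used it in graph drawing to exclude algorithms that may also solve low-degree equations, and our computational model follows theirs. Algebraic degrees of programs with general coefficients are known [17], but (2) is far from general.

The closest results come from matroid theory. Matsubara-Heo and Telen [15] introduced discriminants of reciprocal linear spaces, and Briand, Kayser and Weigert [6] computed their degrees. We show that (2) is such a problem for the graph $K_{n+1,m+1}$. Their results then count its complex critical points when all weights are general. They do not cover the equal weights used in [12,19], and they do not give the Galois group, which is what our question requires.

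Put
$$d_{n,m}=2^{n+m}D_{n,m},\qquad D_{n,m}=\sum_{k\ge1}(k!)^2S(n,k)S(m,k).\tag{3}$$
The following results hold for every choice of positive weights and almost every $Z$ whose proximal point has no zero row or column.

- For $n,m\ge2$, the algebraic degree of $\operatorname{prox}_g(Z)$ is exactly $d_{n,m}$ (Theorem 4.1).
- For $n,m\ge3$, its Galois group is the symmetric group on $d_{n,m}$ letters (Theorem 5.1). This is our main result. To our knowledge it is new even for general weights.
- For $n,m\ge3$, the answer to the question is exactly $d_{n,m}$, however many equations one solves (Theorem 6.1). For square matrices this is at least $4^n(n!)^2$, whereas degree $n$ suffices for the nuclear norm.

Section 2 collects the results that we cite, and Section 3 builds an algebraic model of (2). Sections 4 and 5 determine the degree and the Galois group. Section 6 derives the computational consequences, and Section 7 concludes.

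## 2 Preliminaries

Write $N=n+m$, $p=nm$ and $d=d_{n,m}$. Products, quotients and powers of arrays are entrywise. Orthogonality refers to the bilinear form $\langle x,y\rangle=\sum_ex_ey_e$. Let
$$\mathcal T=\{(u_i-v_j)_{ij}:u\in\mathbb C^n,\ v\in\mathbb C^m\},\qquad \mathcal Y=\mathcal T^\perp .$$
Then $\dim\mathcal T=N-1$, and $\mathcal Y$ consists of the matrices with zero row and column sums. A *general* point of a variety is one outside a suitable proper algebraic subset. A *divisor* is an irreducible subvariety of codimension one.

**Definition 2.1** Let $\Omega$ be the set of $Z$ for which $\operatorname{prox}_g(Z)$ has no zero row or column. Fix a countable field $\mathbb K\subset\mathbb R$ containing the weights. We call $Z$ *generic* if its entries are algebraically independent over $\mathbb K$.

Almost every $Z$ is generic. The set $\Omega$ is open, and it contains $X+\nabla g(X)$ for every $X$ without zero rows or columns.

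**Definition 2.2** A nonzero polynomial in the variables $w_{ij}$ is *partial* if it omits at least one variable.

Factors and top-degree parts of partial polynomials are partial.

**Lemma 2.1 ([6] and [15, Theorem 4.7])** *Let $L\subset\mathbb C^E$ be a subspace of dimension $N+1\ge2$ whose matroid $M$ is connected. The projective dual of the closure of $\{1/x:x\in L,\ x_e\ne0\ \forall e\}$ is a hypersurface of degree $2^N\operatorname{beta}(M)$, where $\operatorname{beta}$ is the beta invariant. The Newton polytope of its equation is a dilated standard simplex. In particular, the equation has this same degree in each variable.*

**Lemma 2.2 ([9] and [5, Theorems 2 and 19])** *The beta invariant of $K_{n+1,m+1}$ counts its acyclic orientations whose only source and only sink are two prescribed adjacent vertices. This number is $D_{n,m}$.*

Let $\pi:V\to\mathbb C^p$ be a dominant morphism from an irreducible normal variety of dimension $p$. It is a covering over the complement $U$ of a hypersurface. Loops in $U$ permute its sheets and form the *monodromy group* $\Gamma$. We use the following standard facts.

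**Lemma 2.3 (see [8,10])**

*(a) The group $\Gamma$ is transitive and equals the Galois group of the normal closure of $\mathbb C(V)/\mathbb C(w)$.*

*(b) (Zariski) Loops in a general line generate the fundamental group of $U$.*

*(c) Suppose that $\pi$ is proper over a neighborhood of a general point $w$ of an irreducible hypersurface $\Sigma$. A small loop around $\Sigma$ has one cycle for each point of $\pi^{-1}(w)$. The length of the cycle is one plus the vanishing order of the Jacobian along the component of $\pi^{-1}(\Sigma)$ through that point.*

## 3 An algebraic model of the proximal step

Let $Z\in\Omega$ and $X=\operatorname{prox}_g(Z)$. Put
$$a_i=\lambda_i/\|X^{(i)}\|_2,\qquad b_j=\kappa_j/\|X_{(j)}\|_2,\qquad w_{ij}=Z_{ij}^2.$$
Using one such variable per group is standard; see, e.g., [18]. The optimality condition is $X_{ij}=Z_{ij}/(1+a_i+b_j)$, so
$$\sum_j\frac{w_{ij}}{(1+a_i+b_j)^2}=\frac{\lambda_i^2}{a_i^2},\qquad \sum_i\frac{w_{ij}}{(1+a_i+b_j)^2}=\frac{\kappa_j^2}{b_j^2}.\tag{4}$$
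By a *solution* of (4) we mean a complex solution with nonzero denominators. The solutions are the critical points of
$$\Phi(a,b)=\sum_{i,j}\frac{w_{ij}}{1+a_i+b_j}-\sum_i\frac{\lambda_i^2}{a_i}-\sum_j\frac{\kappa_j^2}{b_j}.$$
Half of the Hessian of $\Phi$ is the quadratic form
$$\sum_{i,j}\frac{w_{ij}(\dot a_i+\dot b_j)^2}{(1+a_i+b_j)^3}-\sum_i\frac{\lambda_i^2\dot a_i^2}{a_i^3}-\sum_j\frac{\kappa_j^2\dot b_j^2}{b_j^3}.\tag{5}$$

Let $V^\circ$ be the variety of triples $(a,b,w)$ satisfying (4), and let $\pi(a,b,w)=w$. For fixed $(a,b)$, system (4) prescribes the row and column sums of a matrix. It is therefore solvable in $w$ exactly when
$$\sum_i\lambda_i^2/a_i^2=\sum_j\kappa_j^2/b_j^2.\tag{6}$$
In the variables $1/a_i,1/b_j$, this defines a smooth open subset $\mathcal A^\circ$ of an irreducible quadric. Hence $V^\circ\cong\mathcal A^\circ\times\mathcal Y$ is smooth and irreducible of dimension $p$, and the equations (4) have independent differentials. The critical locus $R\subset V^\circ$ of $\pi$ is thus the set where (5) is degenerate.

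Solutions may escape from $V^\circ$ while $w$ stays bounded, so we enlarge $V^\circ$.

**Definition 3.1** Let $\mathcal U$ be the set of $(u,v)\in\mathbb C^n\times\mathbb C^m$ with $u_1=1$, $v_1=0$ and $\ell_{ij}:=u_i-v_j\ne0$ for all $i,j$. For $\alpha\in\mathbb P^1\setminus\{u_1,\dots,u_n\}$ and $\beta\in\mathbb P^1\setminus\{v_1,\dots,v_m\}$, put
$$r_i=\frac{\lambda_i^2}{(u_i-\alpha)^2},\quad c_j=\frac{\kappa_j^2}{(v_j-\beta)^2},\quad A(\alpha)=\sum_ir_i,\quad B(\beta)=\sum_jc_j .$$
Let $\mathcal A$ be the normalization of the hypersurface $A(\alpha)=B(\beta)$ in the space of all such $(u,v,\alpha,\beta)$. On $V=\mathcal A\times\mathcal Y$, with coordinate $y'\in\mathcal Y$, define
$$\pi=\ell^2y,\qquad y=y^0+y',\qquad y^0_{ij}=\frac{r_i}m+\frac{c_j}n-\frac A{nm}.\tag{7}$$
Thus $y$ ranges over the matrices with row sums $r_i$ and column sums $c_j$.

**Lemma 3.1** *The variety $V$ is irreducible. Its open subset where $\alpha,\beta$ are finite and distinct is isomorphic to $V^\circ$, compatibly with $\pi$. Every divisor outside $V^\circ$ dominates $\mathcal U$.*

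*Proof* The isomorphism is
$$a_i=\frac{u_i-\alpha}{\alpha-\beta},\qquad b_j=\frac{\beta-v_j}{\alpha-\beta},\qquad 1+a_i+b_j=\frac{\ell_{ij}}{\alpha-\beta}.$$
For fixed $(u,v)$, none of the one-variable rational functions $A$, $B$, $A-B$ is zero, because $A$ and $B$ have disjoint nonempty sets of poles. Hence $\mathcal A\setminus\mathcal A^\circ$ has finite fibers over $\mathcal U$, and $\dim\mathcal U=N-2$. Every component of $\mathcal A$ has dimension $N-1$, so the remaining claims follow. ∎

We also need a description by a graph. Let $E$ consist of the pairs $ij$, the row indices, the column indices and an extra index $0$. Put
$$L=\{(x_0+a_i+b_j,\ a_i,\ b_j,\ x_0)\}\subset\mathbb C^E.$$
These coordinates are differences of potentials along the edges of $K_{n+1,m+1}$, so $L$ represents the matroid of that graph. Extend $w$ by $-\lambda_i^2$ on row indices and $-\kappa_j^2$ on column indices. For $x\in L$ with $x_0=1$, set
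$$q_e=w_e/x_e^2\quad(e\ne0),\qquad q_0=-\sum_{i,j}q_{ij}.$$
Then $\Phi=\sum_{e\ne0}w_e/x_e$, and (4) says that $q\in L^\perp$.

**Lemma 3.2** *There is a product $\Theta$ of partial polynomials with the following property. Consider solutions of (4) for complex data $(w^k,\lambda^k,\kappa^k)\to(w,\lambda,\kappa)$, where $\Theta(w)\ne0$. Along a subsequence, their coordinates $(u,v,\alpha,\beta,y)$ converge to those of a point of $\pi^{-1}(w)$. In particular, $\pi$ is proper over $\{\Theta\ne0\}$.*

*Proof* Pass to a subsequence along which all ratios $x_e/x_{e'}$ converge in $\mathbb P^1$. This splits $E$ into classes of coordinates of comparable size, and the classes are ordered by size. For a class $C$, let $\rho$ be one of its coordinates. Let $L_C\subset\mathbb C^C$ be the projection of the space of vectors in $L$ that vanish on all smaller classes. Since projections of $L$ are closed, $\bar x=\lim x_C/\rho$ belongs to $L_C$.

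Applied to the class of $0$, this gives $\tilde x\in L$ with $\tilde x_0=1$ that vanishes on all smaller classes. From $\langle q,\tilde x\rangle=0$ we get $q_0=O(1)$. Hence $q_e=O(|x_e|^{-2})$ for every $e\in E$.

Now let $0\notin C$. Then $\rho^2q$ tends to zero on larger classes and to $\bar q=w_C/\bar x^2$ on $C$. Therefore
$$w_C=\bar q\,\bar x^2,\qquad \bar x\in L_C,\qquad \bar q\in L_C^\perp .\tag{8}$$
On the part of $L_C\times L_C^\perp$ where $\bar x$ has no zero entry, we have
$$\sum_{e\in C}\frac{\mathrm d(\bar q_e\bar x_e^2)}{\bar x_e}=\langle\bar x,\mathrm d\bar q\rangle+2\langle\bar q,\mathrm d\bar x\rangle=0.$$
Restrict to the subvariety on which $\bar q_e\bar x_e^2$ has its prescribed value for each row or column index in $C$. Let $C'$ be the set of pairs $ij$ in $C$, and suppose that it is nonempty. By the last identity, the map $(\bar q_e\bar x_e^2)_{e\in C'}$ is nowhere submersive on any smooth stratum of this subvariety. So (8) forces a nonzero polynomial in $(w_e)_{e\in C'}$ to vanish.

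There are finitely many possibilities for $(C,L_C)$. Let $\Theta$ be the product of the resulting polynomials over those possibilities in which $C'$ omits some pair.

If the pairs $ij$ met two classes, one of these classes would omit $0$, and $\Theta(w)$ would vanish. So they lie in a single class, which means that $(u,v)$ converges in $\mathcal U$. Then $y=w^k/\ell^2$ converges, and so do $r$ and $c$. Any limit of $(\alpha,\beta)$ in $\mathbb P^1\times\mathbb P^1$ therefore satisfies $\alpha\ne u_i$ and $\beta\ne v_j$.

Properness follows because $V^\circ$ is dense in $V$ and normalization is a finite map. ∎

## 4 The algebraic degree of the proximal operator

**Lemma 4.1** *For $n,m\ge1$ and general complex $(w,\lambda,\kappa)$, system (4) has exactly $d$ solutions. For any fixed weights satisfying Assumption 1, the map $\pi$ has degree $d$.*

*Proof* A point $x$ is critical for $\Phi$ with value $-w_0$ exactly when the hyperplane with coefficients $(w_e)_{e\in E}$ is tangent at $1/x$ to the variety in Lemma 2.1. By biduality, a general point of the dual hypersurface has exactly one point of tangency, and that point has no zero coordinate. For general data, the number of solutions is therefore the degree of the dual equation in $w_0$. By Lemmas 2.1 and 2.2, this is $d$.

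Now fix positive weights. Take $w$ general, so that $\Theta(w)\ne0$ and $\pi^{-1}(w)\subset V^\circ\setminus R$. By the implicit function theorem, each solution continues uniquely under small complex perturbations of $(w,\lambda,\kappa)$. By Lemma 3.2, no other solutions appear. The count is thus constant on an open set of data, so it equals $d$. ∎

**Theorem 4.1** *Let $X=\operatorname{prox}_g(Z)$, with positive weights.*

*(i) For all $n,m\ge1$, all $Z$, and any field $\mathbb F\subset\mathbb C$ containing the weights and the entries of $Z$, we have $[\mathbb F(X):\mathbb F]\le d_{n,m}$.*

*(ii) If $n,m\ge2$ and $Z\in\Omega$ is generic, then $[\mathbb K(Z,X):\mathbb K(Z)]=d_{n,m}$.*

*Proof* (i) We may assume $X\ne0$. After its zero rows and columns are deleted, $X$ is the proximal point of the corresponding submatrix of $Z$. Since $d_{n,m}$ increases in both indices, we may assume $Z\in\Omega$. At the positive solution $(a,b)$, the form (5) equals
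$$\sum_{i,j}X_{ij}^2\left[\frac{(\dot a_i+\dot b_j)^2}{1+a_i+b_j}-\frac{\dot a_i^2}{a_i}-\frac{\dot b_j^2}{b_j}\right].$$
It is negative definite by the Cauchy–Schwarz inequality. Nondegenerate solutions persist under perturbation, so by Lemma 4.1 there are at most $d$ of them. They form a set defined over $\mathbb F$. Hence $[\mathbb F(a,b):\mathbb F]\le d$, and $\mathbb F(a,b)$ contains the entries of $X$.

(ii) The triples $(a,b,Z)$ satisfying (4) form a variety defined over $\mathbb K$. Through $\rho_i=\lambda_i/a_i$ and $\rho'_j=\kappa_j/b_j$, it is isomorphic to an open subset of
$$\Big\{(X,\rho,\rho'):\ \rho_i^2=\sum_jX_{ij}^2,\quad \rho_j'^2=\sum_iX_{ij}^2\Big\}.$$
For $n,m\ge2$, the right-hand sides are nonconstant, squarefree and pairwise coprime. The variety is therefore irreducible over $\mathbb C$. By Lemma 4.1, $[\mathbb K(Z,a,b):\mathbb K(Z)]=d$ for generic $Z$.

Finally, $\mathbb K(Z,X)$ contains all $a_i+b_j$ and all $a_i^2$. It thus contains $a_1-a_2$, which is nonzero at a generic point, and $a_1^2-a_2^2$. So it contains $a_1$, and then all of $a$ and $b$. ∎

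## 5 The Galois group of the proximal operator

Throughout this section we add the following assumption.

**Assumption 2** *We have $n,m\ge3$.*

We show that the monodromy group $\Gamma$ of $\pi$ contains a transposition, and then that its transpositions connect all sheets. We begin with $V\setminus V^\circ$. A divisor is *at infinity* if $\alpha=\infty$ or $\beta=\infty$ on it. Our main tool is the one-form
$$\omega=\sum_{i,j}\mathrm dw_{ij}/\ell_{ij}\quad\text{on }V.$$

**Lemma 5.1** *Let $D$ be a divisor outside $V^\circ$. Near a general point of $D$ there are a local equation $z$ of $D$ and a nonvanishing function $h$ with the following properties.*

*(i) If $\alpha=\beta\ne\infty$ on $D$, then $\omega=h\,\mathrm dz+O(z)$.*

*(ii) If $D$ is at infinity, then $(u,v,z)$ are local coordinates on $\mathcal A$, and $\omega=hz\,\mathrm dz+O(z^2)$.*

*There are divisors with $\alpha=\infty\ne\beta$ and divisors with $\alpha=\beta=\infty$. Moreover, $\mathbb C(\mathcal U)$ is algebraically closed in $\mathbb C(\mathcal A)$.*

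*Proof* From $w=\ell^2y$ we obtain
$$\omega=\sum_i(u_i\,\mathrm dr_i+2r_i\,\mathrm du_i)-\sum_j(v_j\,\mathrm dc_j+2c_j\,\mathrm dv_j).$$
Differentiating $r_i(u_i-\alpha)^2=\lambda_i^2$ and $c_j(v_j-\beta)^2=\kappa_j^2$, and using $A=B$, gives
$$\omega=\frac{\mathrm d(\alpha^2A)}\alpha-\frac{\mathrm d(\beta^2B)}\beta=\frac{\mathrm d\big((\alpha-\beta)^2A\big)}{\alpha-\beta}.\tag{9}$$

When checking genericity we may drop the conditions $u_1=1$, $v_1=0$. This only takes the product of our varieties with the affine group of $\mathbb C$.

Suppose first that $\alpha,\beta$ are finite. The equation $A=B$ is an irreducible quadric in $1/(u_i-\alpha)$ and $1/(v_j-\beta)$, with $\alpha,\beta$ free. So $z=\alpha-\beta$ is a local equation of $D$, and $A\not\equiv0$ on $D$. Now (9) gives (i) with $h=2A$.

Next let $\alpha=\infty\ne\beta$, so that $B(\beta)=0$. In the variables $\xi_j=1/(v_j-\beta)$ we have
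$$B=\sum_j\kappa_j^2\xi_j^2,\qquad B'=2\sum_j\kappa_j^2\xi_j^3.$$
These polynomials are irreducible and coprime. Hence, for general $v$, the function $B$ has finite zeros and all of them are simple. Near any simple zero, put $z=1/(\alpha-\beta)$. The implicit function theorem solves $A=B$ as $\beta=\beta_0(v)+O(z^2)$. With $M_k=\sum_i\lambda_i^2(u_i-\beta)^k$, formula (9) becomes
$$\omega=z\,\mathrm d\big(M_0+2M_1z+3M_2z^2+O(z^3)\big).\tag{10}$$
Since $M_0$ is constant, (ii) holds with $h=2M_1$. The case $\beta=\infty\ne\alpha$ is symmetric.

Finally let $\alpha=\beta=\infty$. Put $z=1/\alpha$, $\Lambda_1=\sum\lambda_i^2$ and $\Lambda_2=\sum\kappa_j^2$. The equation $A=B$ has two smooth branches,
$$1/\beta=\pm\sqrt{\Lambda_1/\Lambda_2}\,z+O(z^2),$$
which the normalization separates. The first expression in (9) gives (ii) with
$$h=2\sum_i\lambda_i^2u_i-2(\Lambda_1/\Lambda_2)\sum_j\kappa_j^2v_j .$$
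Each branch is a power series with coefficients in $\mathbb C(\mathcal U)$. It embeds $\mathbb C(\mathcal A)$ into $\mathbb C(\mathcal U)((z))$, which proves the last claim. ∎

For $y\in\mathcal Y$, define a quadratic form on $\mathcal T$ by
$$Q_y(\eta)=\sum_{i,j}y_{ij}\eta_{ij}^2/\ell_{ij}.$$
The vector $\ell$ lies in its kernel.

**Lemma 5.2** *Suppose that the $N$ numbers $u_i,v_j$ are distinct.*

*(i) If $\eta\in\mathcal T$ and $\eta^2/\ell\in\mathcal T$, then $\eta\in\mathbb C\ell$.*

*(ii) Let $Q^0$ be a quadratic form on a finite-dimensional space, and let $\iota$ be a linear map from that space to $\mathcal T$. For general $y\in\mathcal Y$, the map $\iota$ sends the kernel of $Q^0+Q_y\circ\iota$ into $\mathbb C\ell$.*

*Proof* (i) Write $(\ell_{ij},\eta_{ij},\eta_{ij}^2/\ell_{ij})=P_i-P'_j$ with points $P_i,P'_j\in\mathbb C^3$ whose first coordinates are $u_i,v_j$. These points are distinct, and $\nu(P_i-P'_j)=0$ for the form $\nu(x)=x_2^2-x_1x_3$.

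Lift each point $P$ to $(1,P,\nu(P))\in\mathbb C^5$. There is a nondegenerate symmetric bilinear form on $\mathbb C^5$ that pairs the lifts of $P$ and $P'$ to $\nu(P-P')$. All lifts are isotropic, and the two families span orthogonal subspaces. So one of the two spans has dimension at most two. It contains three nonproportional isotropic vectors, and is therefore a totally isotropic plane.

Totally isotropic subspaces of $\mathbb C^5$ have dimension at most two, so this plane also contains the other family. Thus all $N$ points are collinear, and $\eta\in\mathbb C\ell$.

(ii) Where the rank is maximal, any kernel vector extends to a holomorphic kernel vector $x(y)$. Differentiating $(Q^0+Q_y\circ\iota)(x(y))=0$ gives $Q_{\dot y}(\iota x)=0$ for all $\dot y\in\mathcal Y$. Hence $(\iota x)^2/\ell\in\mathcal T$, and (i) applies. ∎

Fix a basis of the lattice of integer matrices in $\mathcal T$. Since $\ell\in\ker Q_y$, the adjugate of $Q_y$ has the form $H(\ell,y)\,\ell\otimes\ell$. For every edge $e$ of $K_{n,m}$, the matrix-tree theorem gives
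$$H(\ell,y)\,\ell_e^2=\det\big(Q_y|_{\{\eta_e=0\}}\big)=\sum_{T\ni e}\ \prod_{e'\in T\setminus\{e\}}\frac{y_{e'}}{\ell_{e'}},\tag{11}$$
where $T$ runs over spanning trees. The next lemma is related to the irreducibility theorem of [7] for singular loci of configuration hypersurfaces. We give a direct proof.

**Lemma 5.3** *As a polynomial in $y\in\mathcal Y$ over $\mathbb C(\mathcal A)$, the form $H$ is irreducible of degree $N-2$.*

*Proof* Let $\ell$ range over all of $\mathcal T$, and put $\hat H=H\prod_e\ell_e$. By (11), $\ell_e\hat H$ is a polynomial for every $e$, so $\hat H$ is a polynomial. Formula (11), used with an edge other than $e$, also shows that $\hat H$ vanishes on the linear space $\Pi_e=\{\ell_e=y_e=0\}$.

Let $E_{ij}$ be the set of the $N-2$ edges in row $i$ or column $j$ other than $ij$. Define $\ell^{ij}\in\mathcal T$ by $u_i=v_k=1$ for $k\ne j$ and $u_k=v_j=0$ for $k\ne i$. It vanishes exactly on $E_{ij}$. Only one tree then contributes to $\hat H$, and
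$$\hat H(\ell^{ij},y)=\pm\prod_{e\in E_{ij}}y_e .\tag{12}$$
The forms $y_e$ on $\mathcal Y$ are nonzero and pairwise nonproportional, since for any two edges some four-cycle contains the first and avoids the second. Thus (12) is squarefree. Consequently, exactly one irreducible factor of $\hat H$ vanishes on each $\Pi_e$, and this factor supplies the factor $y_e$ in (12).

Take an irreducible factor of degree $\delta\ge1$ in $y$. It is homogeneous in $y$. Put $\chi_e=1$ if it vanishes on $\Pi_e$, and $\chi_e=0$ otherwise. By (12),
$$\delta=\sum_k\chi_{ik}+\sum_k\chi_{kj}-2\chi_{ij}\qquad\text{for all }i,j.$$
Summing over $j$ shows that $(m-2)\sum_k\chi_{ik}$ does not depend on $i$. So the row sums of $\chi$ are equal, and likewise its column sums. The displayed equation then makes $\chi$ constant, and $\delta=N-2$.

By Gauss's lemma and homogeneity in $\ell$, the form $H$ is irreducible over $\mathbb C(\mathcal U)$. It remains irreducible over $\mathbb C(\mathcal A)$ by the last claim of Lemma 5.1. ∎

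**Lemma 5.4** *(i) Suppose that $(u,v,z)$ are local coordinates at a point of $\mathcal A$ where the $u_i,v_j$ are distinct. For general $y'$, the restriction of $\pi$ to $\{z=\mathrm{const}\}$ is an immersion at the corresponding point of $V$.*

*(ii) The critical locus $R\subset V^\circ$ is irreducible.*

*Proof* By (7),
$$\mathrm dw/\ell^2=\mathrm dy'+\mathrm dy^0+2(y^0+y')\,\mathrm d\ell/\ell .$$
The directions $\mathrm dy'$ span $\mathcal Y$. To compute the Jacobian, it remains to pair this expression with $\mathcal T=\mathcal T_0\oplus\mathbb C\ell$, where $\mathcal T_0=\{\eta_{11}=0\}$ is also the tangent space of $\mathcal U$. Up to a nonvanishing factor, the Jacobian is
$$J=\det\begin{pmatrix}2Q_{y'}|_{\mathcal T_0}+*&*\\ *&\omega(\partial_z)\end{pmatrix},\tag{13}$$
where the stars and $\omega(\partial_z)$ do not depend on $y'$.

(i) The determinant of the upper left block has top-degree part $2^{N-2}H(\ell,y')$. This is not identically zero, by Lemma 5.2(ii) applied on $\mathcal T_0$ with $Q^0=0$. So the block is invertible for general $y'$.

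(ii) The top-degree part of $J$ is $2^{N-2}\omega(\partial_z)H(\ell,y')$, and $\omega(\partial_z)\not\equiv0$ by Lemma 5.1. By Lemma 5.3, $J$ is irreducible over $\mathbb C(\mathcal A)$. Thus exactly one component of $R$ dominates $\mathcal A^\circ$. Any other component is the full preimage of a divisor of $\mathcal A^\circ$. We exclude this in two cases.

Suppose that the $u_i,v_j$ are distinct at a general point of that divisor. By Lemma 5.2(ii), for general $w$ over this point, any kernel vector of (5) satisfies $\dot a_i+\dot b_j=s(1+a_i+b_j)$ for some scalar $s$. The kernel equations and (4) then give $\dot a=sa$ and $\dot b=sb$. Hence $s=0$ and the vector is zero, a contradiction.

Otherwise the divisor is a component of some set $\{a_i=a_k\}$ or $\{b_j=b_k\}$. It is then stable under $(a,b)\mapsto(\tau a,\tau b)$, wherever the denominators stay nonzero. Multiply $w_{ij}/(1+a_i+b_j)^2$ by $\tau^{-2}$ at the same time, so that (4) is preserved. As $\tau\to0$, the form (5) multiplied by $\tau^3$ tends to a nondegenerate diagonal form. This is again a contradiction. ∎

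**Lemma 5.5** *Let $D$ be a divisor at infinity. Then $\Sigma=\overline{\pi(D)}$ is a hypersurface on which no partial polynomial vanishes identically. A small loop around $\Sigma$ moves at most four sheets. It acts as a transposition if exactly one of $\alpha,\beta$ is infinite on $D$.*

*Proof* By Lemmas 5.4(i) and 5.1(ii), $\Sigma$ is a hypersurface with normal $1/\ell$ at a general point $w$. This normal has no zero entry, so the equation of $\Sigma$ involves every variable. This proves the first claim. It also gives $\Theta(w)\ne0$, so Lemma 2.3(c) applies.

The fiber over $w$ consists of general points of divisors dominating $\Sigma$, and $\pi$ restricted to each such divisor is an immersion there. We examine the three kinds of points where $\pi$ could be ramified.

*Points with $\alpha=\beta\ne\infty$.* A vector in $\ker\mathrm d\pi$ is annihilated by $\omega$. By Lemma 5.1(i) it is tangent to the divisor, so it is zero. These points are unramified.

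*Points of $R$.* Suppose that $P'\in R$ lies over $w$, and let $\ell'$ be its value of $\ell$. The image of $\mathrm d\pi$ at $P'$ is the tangent hyperplane of $\Sigma$, and it contains $\ell'^2\mathcal Y$. Hence $\ell'^2/\ell\in\mathcal T$. Lemma 5.2(i) and $\ell'_{11}=\ell_{11}=1$ give $\ell'=\ell$, so $\omega$ vanishes at $P'$.

By (9), the function $(\alpha-\beta)^2A=\sum_i\lambda_i^2/a_i^2$ then has a critical point on $\mathcal A^\circ$. This is impossible, because the two sides of (6) have independent differentials. So the fiber does not meet $R$.

*Points at infinity.* For any such point, the normal of $\Sigma$ determines $\ell$. This determines $y=w/\ell^2$, then $r$ and $c$, and then $\alpha$ and $\beta$. So there is one such point if exactly one of $\alpha,\beta$ is infinite, and there are two if both are.

At each of them, choose $p-1$ linear forms in $w$ that give coordinates on the divisor. The wedge product of their differentials with $\omega$ is a nonvanishing multiple of the Jacobian. By Lemma 5.1(ii), it vanishes to order exactly one. Each point therefore contributes a cycle of length two. ∎

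Call two sheets *equivalent* if they are equal or their transposition belongs to $\Gamma$. This is a $\Gamma$-invariant equivalence relation. Since $\Gamma$ is transitive, all classes have the same size.

**Lemma 5.6** *There is a smooth point $P\in V$ in the closure of $R$ near which $\pi$ is a branched covering with exactly three sheets. These three sheets are equivalent.*

*Proof* Choose distinct $v_j$ and a finite $\beta$ with $B(\beta)=0\ne B'(\beta)$. Choose $u_i\notin\{v_1,\dots,v_m\}$ so that the numbers $u_i-\beta$ are real and distinct and $M_1=0$. Then $M_2\ne0$. These equations and inequations survive the affine change that makes $u_1=1$ and $v_1=0$. Put $\alpha=\infty$ and take $y'$ general. This defines $P$.

Use the coordinates $(u,v,y',z)$ of (10). By Lemma 5.4(i), some $p-1$ linear forms in $w$ give coordinates on $\{z=0\}$ at $P$. Let $\gamma$ be the smooth curve through $P$ on which these forms are constant.

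The quantities $r$, $c$ and $\beta$ have zero $z$-derivative at $z=0$, so $\mathrm d\pi(\partial_z)=0$ there. Hence $\gamma$ is tangent to $\partial_z$, and $M_1=O(z^2)$ along $\gamma$. By (10),
$$\omega|_\gamma=\big(6M_2z^2+O(z^3)\big)\,\mathrm dz .$$
The image of $\gamma$ lies in a line that is not annihilated by $1/\ell$. The coordinate on this line, centered at $\pi(P)$, therefore vanishes to order three along $\gamma$. Thus $\pi$ has local degree three at $P$.

The Jacobian vanishes to order two along $\gamma$ at $P$, but only to order one along the divisor $\{z=0\}$. So its zero set has another component through $P$. Off $\{z=0\}$, this component lies in $R$.

Loops near $\pi(P)$ permute the three local sheets transitively. Every neighborhood of $P$ contains general points of $\{z=0\}$. By Lemma 5.5, one of these loops therefore acts on the whole fiber as the transposition of two local sheets. Its conjugates by local loops connect all three. ∎

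The last geometric step spreads a section from one line to nearby lines, in the spirit of the extension theorems of [11].

**Theorem 5.1** *Under Assumptions 1 and 2, let $Z\in\Omega$ be generic and $X=\operatorname{prox}_g(Z)$. Then the normal closure of $\mathbb K(Z,X)/\mathbb K(Z)$ has Galois group $\mathfrak S_d$, where $d=d_{n,m}$.*

*Proof* The proof has three parts.

*Part 1: The covering formed by the classes.* The equivalence classes correspond to a field between $\mathbb C(w)$ and $\mathbb C(V)$. Let $W$ be the normalization of $\mathbb C^p$ in this field. Since $V$ is normal, $\pi$ factors as
$$V\xrightarrow{\ \varphi\ }W\xrightarrow{\ \psi\ }\mathbb C^p,$$
where $\psi$ is finite and its sheets are the classes.

Call $P\in V$ *good* if $\psi$ is a local isomorphism at $\varphi(P)$. Good points form a Zariski open set. Suppose that near $P$ the map $\pi$ is a finite branched covering whose sheets are all equivalent. Then $\varphi$ is open at $P$, since $W$ is normal. So $\psi$ has local degree one at $\varphi(P)$, and $P$ is good.

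Thus all points of $V^\circ\setminus R$ are good. By Lemma 5.6, some points of $R$ are good. Since $R$ is irreducible, the points of $V^\circ$ that are not good form a set of codimension at least two.

We claim that $\psi$ is unbranched over $\{\Theta\ne0\}$. Otherwise, by purity of the branch locus, it is ramified over some hypersurface $\Sigma\not\subset\{\Theta=0\}$. By Lemma 3.2, $\varphi$ is surjective over $\{\Theta\ne0\}$. So some divisor $D\subset V$ dominates $\Sigma$, contains no good point, and is ramified for $\pi$.

This divisor lies outside $V^\circ$. As in the proof of Lemma 5.5, it cannot have $\alpha=\beta\ne\infty$, so it is at infinity. A loop around $\Sigma$ then moves at most four sheets. But every class has at least three sheets, so a permutation that moves a class moves at least six. The loop therefore fixes every class, a contradiction.

*Part 2: There is only one class.* Take a general point of $\mathcal A^\circ$ and a general line in the fiber $\mathcal Y$ over it. By Part 1, this line consists of good points. By (7), $\pi$ maps it isomorphically onto a line
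$$\{w^0+\zeta w^1:\zeta\in\mathbb C\},\qquad w^1=\ell^2y^1,\quad y^1\in\mathcal Y .$$
Thus $\psi$ has a section over this line, and $\psi$ is a local isomorphism along the section.

The direction $w^1$ is a general point of the image of a divisor with $\alpha=\beta=\infty$. The top-degree part of $\Theta$ is a product of partial polynomials, so by Lemma 5.5 it does not vanish at $w^1$. Hence there is $\rho>0$ such that $\Theta\ne0$ on the part $|\zeta|\ge\rho$ of this line and of all nearby lines.

The section over the compact disc $|\zeta|\le2\rho$ extends to a neighborhood of that disc in $\mathbb C^p$. So every nearby line has a section over $|\zeta|\le2\rho$. Over $|\zeta|\ge\rho$, the map $\psi$ is an unbranched covering, and this region retracts onto the annulus $\rho\le|\zeta|\le2\rho$. The section therefore extends over the whole nearby line.

Choose the nearby line to be general. By Lemma 2.3(b), $\Gamma$ fixes a class. Since $\Gamma$ is transitive, there is only one class. Hence $\Gamma$ contains all transpositions, and $\Gamma=\mathfrak S_d$.

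*Part 3: From $w$ to $Z$.* Regard $Z$ as a matrix of indeterminates with $w=Z^2$. The extension $\mathbb C(Z)/\mathbb C(w)$ is abelian. Its intersection with the normal closure of $\mathbb C(V)$ is therefore either $\mathbb C(w)$ or the quadratic field fixed by the alternating group.

That quadratic field is ramified along the hypersurface that gives the transposition in Lemma 5.5. Within $\mathbb C^p$, the field $\mathbb C(Z)$ is ramified only along coordinate hyperplanes, whose equations are partial. So the intersection is $\mathbb C(w)$, and the Galois group of (4) over $\mathbb C(Z)$ is still $\mathfrak S_d$.

The group over $\mathbb K(Z)$ contains this group. The proof of Theorem 4.1(ii) gives $\mathbb K(Z,X)=\mathbb K(Z,a,b)$, which completes the argument. ∎

## 6 Consequences for exact computation

**Definition 6.1** An *exact evaluation of order $\delta$* at $Z$ is a finite tower of fields
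$$\mathbb K(Z)=\mathbb F_0\subset\mathbb F_1\subset\dots\subset\mathbb F_s\subset\mathbb C$$
whose last field contains the entries of $\operatorname{prox}_g(Z)$. Each step either adjoins a radical of arbitrary index or has degree at most $\delta$.

Arithmetic operations and comparisons are free in this model, and the constants of an algorithm may be placed in $\mathbb K$. The number of steps may depend on $Z$.

**Theorem 6.1** *Under Assumptions 1 and 2, the least order of an exact evaluation at a generic $Z\in\Omega$ is $d=d_{n,m}$. In particular, $\operatorname{prox}_g(Z)$ cannot be obtained by finitely many operations of the following kinds, applied to previously computed numbers:*

*(i) arithmetic operations, comparisons and radicals;*

*(ii) solving univariate polynomial equations of degree less than $d$, which covers eigenvalue and singular value decompositions of order less than $d$;*

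*(iii) exact row–column proximal steps, with any real input and positive weights, of any size $n'\times m'$ with $d_{n',m'}<d$.*

*Proof* By Theorem 4.1 and the primitive element theorem, one equation of degree $d$ suffices.

Conversely, consider a tower of order less than $d$. Let $\mathbb L$ be the normal closure in Theorem 5.1. We show by induction that $G_k=\operatorname{Gal}(\mathbb L\mathbb F_k/\mathbb F_k)$ contains the alternating group $\mathfrak A_d$. This holds for $k=0$.

Let $\mathbb M$ be the normal closure of $\mathbb F_{k+1}/\mathbb F_k$. Its Galois group is solvable or has order at most $(d-1)!$. So it cannot have $G_k$ as a quotient. The normal subgroup $\operatorname{Gal}(\mathbb L\mathbb M/\mathbb M)$ of $G_k$ is therefore nontrivial, and hence contains $\mathfrak A_d$. So does $G_{k+1}$.

Thus the proximal point still has $d$ conjugates over $\mathbb F_s$, and its entries cannot all lie in $\mathbb F_s$. Finally, each operation in (iii) has degree less than $d$ by Theorem 4.1(i). ∎

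Table 1 lists the first values of $d_{n,m}$.

**Table 1** The degree $d_{n,m}$

| | $m=2$ | $m=3$ | $m=4$ | $m=5$ |
|---|---|---|---|---|
| $n=2$ | 80 | 416 | 1 856 | 7 808 |
| $n=3$ | 416 | 4 672 | 38 528 | 276 736 |
| $n=4$ | 1 856 | 38 528 | 529 664 | 5 929 472 |
| $n=5$ | 7 808 | 276 736 | 5 929 472 | 97 690 624 |

**Remark 6.1** The results also describe sparse outputs. Suppose that $Z$ is generic and that its proximal point has $k$ nonzero rows and $l$ nonzero columns. The nonzero block is the proximal point of the corresponding generic $k\times l$ submatrix. Its degree is therefore $d_{k,l}$ when $k,l\ge2$. When $k,l\ge3$, its Galois group is the full symmetric group and its least order of exact evaluation is $d_{k,l}$.

## 7 Conclusions

For all positive weights and generic inputs in $\Omega$, we determined the degree of the row–column proximal operator when $n,m\ge2$ and its Galois group when $n,m\ge3$. In the latter range, no finite sequence of smaller algebraic problems yields the exact proximal point. This is a limit on exact evaluation only, and it gives no lower bound on the cost of the approximate steps used in [4,12,19].

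We have not determined the Galois group when $\min\{n,m\}=2$, where Lemmas 5.2 and 5.3 fail.
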